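# Sharp Degree Bounds for Polynomial Lyapunov Functions of Nonsingular Compartmental Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable compartmental system need not have a linear Lyapunov function. This note determines how high the degree of a polynomial one may have to be. The coefficient matrices are assumed to range over a compact set of nonsingular $n\times n$ compartmental matrices, $n\ge 2$, and the Lyapunov inequalities are imposed on the nonnegative orthant. Degree $n$ always suffices, whatever the rates, and a function of that degree is given in closed form. For sets of at most $m$ matrices, the worst-case degree is exactly $\min\{m,n\}$. For $n\ge3$, no bound in terms of $m$ and $n$ holds for convex polynomials. If the inequalities are imposed coefficient by coefficient, the worst-case degree is exactly $n(n-1)/2+1$, and we characterize the sets that attain it.

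## I. Introduction

Compartmental systems model the transport of a conserved quantity through a network, and they are standard in physiology, epidemiology and traffic theory [1]. When there is no inflow, a basic question is whether the network empties. The total mass never increases, but it is stationary whenever the compartments with an outflow are empty. A strict Lyapunov function must therefore account for where the mass is.

Linear functions are the first candidates. Their existence for positive switched systems is characterized in [2], [3], and an algorithm for the compartmental case is given in [4]. Wiersdalen et al. [5] treat nonlinear nonautonomous systems. Their results show that a compact set of compartmental matrices has a common linear Lyapunov function exactly when a single ordering of the compartments makes every matrix *downstream connected*. Stability needs less. Valcher and Zorzan [6] proved that arbitrary switching among finitely many Hurwitz compartmental matrices is asymptotically stable. So what takes the place of the linear function when no common ordering exists?

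General converse theory gives only a qualitative answer. Every uniformly exponentially stable switched linear system has a polynomial Lyapunov function, but its degree cannot be bounded even for two modes in the plane [7]. Similar obstructions hold in discrete time [8] and for piecewise polynomial functions [9]. We show that compartmental systems on the orthant behave differently. To our knowledge, no degree bound independent of the rates was known for them.

Section II sets up the problem for compact sets of nonsingular compartmental matrices. Section III-A constructs a Lyapunov function of degree $n$, and another whose degree is the number of orderings that the set requires. Section III-B shows that both degrees are optimal in the worst case. Section III-C applies the linear theory of [5] to lifted systems and finds the exact lift at which it is guaranteed to succeed. An example and concluding remarks follow in Sections IV and V. The Appendix collects the proofs.

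*Notation:* Throughout, $n\ge2$ and $\mathbb R^n_+:=[0,+\infty)^n$. The standard basis vectors are $e_i$, and $\mathcal P_n$ is the set of $n\times n$ permutation matrices. The total mass is $\sigma(q):=q_1+\dots+q_n$. The unit simplex and its facets are
$$\Delta:=\{q\in\mathbb R^n_+:\sigma(q)=1\},\qquad \Delta_k:=\{q\in\Delta:q_k=0\}.$$
A *form* is a real homogeneous polynomial. For polynomials, $U\preceq V$ means that $V-U$ has nonnegative coefficients. The derivative of $V$ along a matrix $F$ is $\mathcal L_FV(q):=\nabla V(q)^\top Fq$.

## II. Compartmental Systems

For $F\in\mathbb R^{n\times n}$, put $F_{0j}:=-\sum_{i=1}^nF_{ij}$. The matrix is *compartmental*, written $F\in\mathcal C_n$, if $F_{ij}\ge0$ for all $j\in\{1,\dots,n\}$ and $i\in\{0,\dots,n\}\setminus\{j\}$. The index $0$ stands for the environment. We say that $F$ has the *arc* $j\to i$ if $i\ne j$ and $F_{ij}>0$. The arcs make up the *connection diagram* of $F$.

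As in [1], [5], we study
$$\dot x(t)=f(t,x(t))\,x(t).\tag{C}$$

**Assumption 1.** A set $\mathcal X\subset\mathbb R^n_+$ is given, and $f$ maps $D:=[0,+\infty)\times\mathcal X$ continuously into $\mathcal C_n$. Each initial state in $\mathcal X$ determines a unique solution of (C), which stays in $\mathcal X$ for all $t\ge0$.

**Definition 1.** The null solution of (C) is *exponentially stable* on $\mathcal X$ if there are $\gamma,\mu>0$ such that $|x(t)|_1\le\gamma e^{-\mu t}|x(0)|_1$ for all $t\ge0$ and all $x(0)\in\mathcal X$.

For a set $\mathcal F\subset\mathcal C_n$ and an integer $r\ge1$, consider the problem
$$\begin{cases}\text{find }\lambda>0\text{ and a form }V\text{ of degree }r\text{, positive on }\Delta,\\ \text{such that }\mathcal L_FV\le-\lambda V\text{ on }\mathbb R^n_+\text{ for all }F\in\mathcal F.\end{cases}\tag{P$_r$}$$
The case $r=1$ is the subject of [5]. A solution of any degree certifies stability in the usual way.

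**Proposition 1.** *Let Assumption 1 hold, and let $(\lambda,V)$ solve $(\mathrm P_r)$ for a set containing $f(D)$. Then the null solution of (C) is exponentially stable on $\mathcal X$, with $\mu=\lambda/r$ and $\gamma=(\max_\Delta V/\min_\Delta V)^{1/r}$.*

**Definition 2.** A nonempty set $\mathcal F\subset\mathcal C_n$ is *regular* if it is compact and all its elements are nonsingular. Its *degree*, $\deg\mathcal F$, is the least $r$ for which $(\mathrm P_r)$ is solvable.

**Remark 1.** Among bounded sets, nothing is lost by assuming regularity. A solution of $(\mathrm P_r)$ remains valid for each $F$ in the closure of $\mathcal F$. Proposition 1 with $f\equiv F$ then gives $e^{tF}\to0$, so $F$ is nonsingular. For (C), the closure of $f(D)$ is regular exactly when $f$ is bounded and $\inf_D|\det f|>0$.

## III. Main Results

### A. Construction of the Lyapunov Functions

Following [5], define
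$$d_j(F):=F_{0j}+\sum_{i>j}F_{ij},\qquad j=1,\dots,n,$$
and call $F\in\mathcal C_n$ *downstream connected* if every $d_j(F)$ is positive. Each nonsingular compartmental matrix becomes downstream connected after some relabeling (Lemma 1). We count the relabelings that a set needs.

**Definition 3.** A set $\mathcal Q\subset\mathcal P_n$ *orders* a regular set $\mathcal F$ if, for each $F\in\mathcal F$, some $P\in\mathcal Q$ makes $P^\top FP$ downstream connected. The least size of such a set is the *ordering number* $\kappa(\mathcal F)$.

Thus $\kappa(\mathcal F)\le\min\{|\mathcal F|,n!\}$. In these terms, [5, Proposition 2 and Theorem 1] show that $\deg\mathcal F=1$ if and only if $\kappa(\mathcal F)=1$.

If $\mathcal Q$ orders $\mathcal F$, put
$$a:=\min_{F\in\mathcal F}\ \max_{P\in\mathcal Q}\ \min_j d_j(P^\top FP),\qquad b:=\max_{F\in\mathcal F}(-\operatorname{tr}F).\tag{1}$$
Compactness and the inequality $d_j(F)\le-F_{jj}$ give $0<a\le b$.

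**Theorem 1.** *Let $\mathcal F\subset\mathcal C_n$ be regular, let $\mathcal Q$ order $\mathcal F$, and define $a,b$ by (1).*

*i) If $0<\delta\le\frac1{2n}\left(\frac a{2b}\right)^n$, then $(\mathrm P_n)$ is solved by $\lambda=b\delta^n$ and*
$$V(q)=\sigma(q)^n-\delta\prod_{i=1}^n\big(q_i+\delta\sigma(q)\big).\tag{2}$$

*ii) Let $m:=|\mathcal Q|$, $0<\delta\le\frac a{(m+1)b}$, and $z:=(\delta^n,\delta^{n-1},\dots,\delta)$. Then $(\mathrm P_m)$ is solved by $\lambda=b\delta^{mn}$ and*
$$V(q)=\sigma(q)^m-\prod_{P\in\mathcal Q}z^\top P^\top q.\tag{3}$$
*Moreover, every monomial of degree $m$ has a positive coefficient in (3), and $\mathcal L_FV\preceq-\lambda V$ for all $F\in\mathcal F$.*

*In particular, $\deg\mathcal F\le\min\{n,\kappa(\mathcal F)\}$.*

Both formulas add a small correction to a weak Lyapunov function, which is a familiar device [10]. Here the correction is a product of positive linear forms. Each factor can decrease only at a bounded relative rate. When little mass is leaving the system, one factor grows fast enough to outweigh the rest.

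**Remark 2.** No permutation appears in (2), and one may always take $\mathcal Q=\mathcal P_n$ in part i). Hence, if Assumption 1 holds, $f$ is bounded and $\inf_D|\det f|>0$, then (2) is a Lyapunov function of (C) for all sufficiently small $\delta>0$. By part ii), any two nonsingular compartmental matrices of the same size share a quadratic Lyapunov function on the orthant. The values of $\lambda$ in Theorem 1 have not been optimized.

### B. Sharpness and the Role of Convexity

Let $E_{j\to i}:=(e_i-e_j)e_j^\top$, the matrix of a unit-rate transfer from $j$ to $i$. For $n\ge3$, read the indices $1,\dots,n$ cyclically and set
$$A_k:=E_{k+1\to k-1},\qquad B_k:=E_{k+2\to k+3},\qquad C_k:=\sum_{j\ne k}E_{j\to k}.$$
For $\epsilon>0$, define
$$F_k^\epsilon:=A_k+\epsilon B_k+\epsilon^2C_k-e_ke_k^\top,\qquad k=1,\dots,n.\tag{4}$$
For $n=2$, let $F_k^\epsilon:=E_{3-k\to k}-e_ke_k^\top$ instead. In both cases $F_k^\epsilon$ has the arcs $j\to k$ for all $j\ne k$ and the arc $k\to0$, so it is nonsingular by Lemma 1.

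Compartment $k$ is the only exit of (4), and for small $\epsilon$ it is almost cut off. Meanwhile $A_k$ empties compartment $k+1$, which is the exit of the next matrix. The state can therefore circulate near the boundary of $\Delta$ while losing almost no mass. This motion is the source of the following lower bounds.

**Theorem 2.**

*i) For every $n\ge2$ and $m\ge1$, the largest degree of a set of at most $m$ nonsingular matrices in $\mathcal C_n$ is $\min\{m,n\}$.*

*ii) Let $n\ge2$ and $\mathcal X:=\{q\in\mathbb R^n_+:\sigma(q)\le1\}$. There is a time-independent polynomial $f$, satisfying Assumption 1 and with $f(\mathcal X)$ regular, that has the following property. Every polynomial $V$ of degree less than $n$, homogeneous or not, satisfies $\nabla V(p)^\top f(p)p\ge0$ at some $p\in\Delta$.*

*iii) For every $n\ge3$ and $r\ge1$, there is a set of three nonsingular matrices in $\mathcal C_n$ for which none of $(\mathrm P_1),\dots,(\mathrm P_r)$ has a solution that is convex on $\Delta$.*

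By part ii), degree $n$ can be necessary even for a single autonomous system. Part iii) shows that Theorem 1 is beyond the reach of the classical converse construction, which produces convex sums of even powers of linear forms (see [9, Corollary 3.3]).

**Remark 3.** Positivity alone gives no degree bound, even on the orthant. Consider the four matrices $A^\top-\epsilon I\in\mathbb R^{2\times2}$ with
$$A\in\{E_{1\to2},\ E_{2\to1},\ -e_1e_1^\top,\ -e_2e_2^\top\}.$$
They define a positive switched system whose maximum norm decays at rate at least $\epsilon$. Suppose they had Lyapunov forms of a fixed degree $r\ge1$ along a sequence $\epsilon\to0$. A normalized limit $V\ne0$ would satisfy $(q_2-q_1)\partial_1V\le0\le q_1\partial_1V$ on $\mathbb R^2_+$. Then $\partial_1V$ vanishes for $0<q_1<q_2$, hence identically. By symmetry so does $\partial_2V$, a contradiction.

### C. Linear Lyapunov Functions for Lifted Systems

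To search for $V$ numerically, one can impose the inequalities of $(\mathrm P_r)$ on each coefficient. This leads back to the linear problem of [5], through the standard lift to monomials [11]. Let $\mathcal M_r$ be the set of nonnegative integer vectors $\alpha\in\mathbb R^n$ with $\sigma(\alpha)=r$, and put
$$X_\alpha(q):=\frac{r!}{\alpha_1!\cdots\alpha_n!}\,q_1^{\alpha_1}\cdots q_n^{\alpha_n},\qquad\alpha\in\mathcal M_r.$$
The *lift* $F^{[r]}$ is the matrix defined by $\mathcal L_FX=F^{[r]}X$. It is again compartmental (Lemma 5). It describes $r$ particles that move independently with the rates of $F$ until one of them leaves. Populations of particles driven by a common input are also studied in verification, with a different objective [12].

**Definition 4.** The *level* of a regular set, $\operatorname{lev}\mathcal F$, is the least $r\ge1$ such that $(\mathrm P_1)$ is solvable for $\mathcal F^{[r]}:=\{F^{[r]}:F\in\mathcal F\}$.

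Such a solution is a positive vector $v$ for which $V=v^\top X$ satisfies $\mathcal L_FV\preceq-\lambda V$ for all $F\in\mathcal F$. For finite $\mathcal F$, finding it is a linear program. Multiplying $V$ by $\sigma$ turns a solution for $r$ into one for $r+1$.

Call $F\in\mathcal C_n$ *serial* if $F_{0j}=0$ for $j<n$ and $F_{ij}=0$ for $i>j+1$. Mass may then move upstream freely, but it advances one compartment at a time and leaves only from the last.

**Theorem 3.** *Let $\mathcal F\subset\mathcal C_n$ be regular.*

*i) The level of $\mathcal F$ depends only on the connection diagrams of its elements, and*
$$\deg\mathcal F\le\operatorname{lev}\mathcal F\le\min\Big\{\kappa(\mathcal F),\ \binom n2+1\Big\}.$$

*ii) The level equals $\binom n2+1$ if and only if, for every $P\in\mathcal P_n$, there is $F\in\mathcal F$ such that $P^\top FP$ is serial.*

**Remark 4.** The comparison matrix $g_n$ of [5] has the arcs $j\to j+1$ for $j<n$, the arcs $j\to1$ for $j>1$, and the arc $n\to0$. It is nonsingular and serial. Its $n!$ relabelings therefore form a set of level exactly $\binom n2+1$, for any positive rates. The degree of the same set is at most $n$.

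## IV. Numerical Example

For $\beta>0$, let $\mathcal F_\beta$ consist of
$$G:=\begin{bmatrix}-\beta&0&0\\ \beta&-1&0\\0&1&-1\end{bmatrix}$$
and its two cyclic relabelings. A solution of $(\mathrm P_r)$ for $\mathcal F_\beta$ serves every system (C) whose coefficient matrix stays in the convex hull of $\mathcal F_\beta$. No compartment has an outflow in all three matrices, so $\kappa(\mathcal F_\beta)>1$ and there is no linear solution.

Put $p_2:=q_1q_2+q_2q_3+q_3q_1$. Averaging a quadratic solution over the cyclic relabelings gives a solution of the shape $c_0\sigma^2-cp_2$. On $\Delta_3$ we have $\mathcal L_G\sigma=0$ and
$$\mathcal L_Gp_2=\beta q_1^2-\beta q_1q_2+q_2^2.\tag{5}$$

If $\beta\ge4$, then (5) is positive at $(1,0,0)$ and nonpositive at $(\frac13,\frac23,0)$. It thus vanishes somewhere on $\Delta_3$, and no quadratic solution exists. If $\beta<4$, then $\mathcal L_Gp_2$ is positive on $\Delta_3$ and hence near it. In that case
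$$\mathcal L_G(\sigma^2-cp_2)=-2\sigma q_3-c\,\mathcal L_Gp_2$$
is negative on $\Delta$ for small $c>0$. By symmetry and Theorem 1,
$$\deg\mathcal F_\beta=\begin{cases}2,&0<\beta<4,\\3,&\beta\ge4.\end{cases}$$

The degree therefore depends on the rates and not only on the diagrams. The level, by Theorem 3 i), equals $3$ at $\beta=4$ and hence for every $\beta$.

For $\beta=4$, a cubic solution is
$$V=\sigma^3-\sigma p_2-q_1q_2q_3.$$
Indeed, $V\ge1-\frac13-\frac1{27}$ on $\Delta$, and
$$-\mathcal L_GV=(\sigma+q_3)(2q_1-q_2)^2+q_1q_2^2+q_3\big(2q_1^2+4q_1q_3+3q_2q_3+3q_3^2\big)$$
is positive on $\Delta$. Since $V$ is symmetric, the other two matrices are covered as well.

## V. Conclusion

A compact set of nonsingular compartmental matrices always has a common polynomial Lyapunov function of degree $n$ on the orthant. If $m$ orderings of the compartments suffice for the set, then so does degree $m$. The bound $\min\{m,n\}$ is attained for all $m$ and $n$. The linear test applied to lifted systems succeeds by level $\binom n2+1$, and it needs that level exactly when the set contains a serial matrix for every ordering. We have not characterized the degree of an individual set. The example shows that such a characterization must involve the rates.

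## Appendix

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal C_n$, $\mathcal P_n$ | Compartmental matrices, permutation matrices |
| $F_{0j}$, $d_j(F)$ | Outflow rate and downstream rate of compartment $j$ |
| $\sigma$, $\Delta$, $\Delta_k$ | Total mass, unit simplex, facet $q_k=0$ |
| $H$ | The hyperplane $\{q\in\mathbb R^n:\sigma(q)=1\}$ |
| $\mathcal L_FV$ | Derivative of $V$ along $q\mapsto Fq$ |
| $\preceq$ | Coefficientwise order on polynomials |
| $\mathcal M_r$, $F^{[r]}$ | Exponent vectors of degree $r$, lift of $F$ |
| $\deg$, $\kappa$, $\operatorname{lev}$ | See Definitions 2, 3 and 4 |

### B. Supporting Lemmas

An arc *leaves* a set $S\subset\{1,\dots,n\}$ if it starts in $S$ and ends in $\{0,\dots,n\}\setminus S$. The first lemma is known.

**Lemma 1** ([13], [5]). *For $F\in\mathcal C_n$, the following are equivalent:*

1. *$F$ is nonsingular;*
2. *every nonempty $S\subset\{1,\dots,n\}$ is left by an arc of $F$;*
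3. *$P^\top FP$ is downstream connected for some $P\in\mathcal P_n$.*

*Proof.* The equivalence of 1) and 2) is Fife's theorem [13]; see also [1]. Given 2), assign the labels $n,n-1,\dots,1$ in turn, each time to the starting point of an arc that leaves the set of unlabeled compartments. This gives 3). Given 3), the element of $S$ with the largest new label starts an arc that leaves $S$. ∎

The next two lemmas concern the matrices (4). The vectors $A_kq$, $B_kq$ and $C_kq$ have zero sum. Derivatives along them are therefore defined for functions given only on $H$.

**Lemma 2.** *Let $n\ge3$, and let $W$ be a polynomial function on $H$ such that, for every $k$,*
$$\mathcal L_{A_k}W\le0\ \text{ on }\Delta_k,\qquad\mathcal L_{B_k}W\le0\ \text{ on }\Delta_k\cap\Delta_{k+1}.\tag{6}$$
*Then $W$ is constant on $\Delta_1\cup\dots\cup\Delta_n$.*

*Proof.* Let $\Sigma$ be the unit simplex in $\mathbb R^{n-2}$, and let $\rho y:=(y_2,\dots,y_{n-2},y_1)$ be the cyclic shift. For $k\in\mathbb Z$, parametrize $\Delta_k\cap\Delta_{k+1}$ by
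$$\iota_k(y):=\sum_{s=1}^{n-2}y_se_{k+1+s},\qquad y\in\Sigma,$$
with compartment indices taken modulo $n$. Put $W_k:=W\circ\iota_k$.

We have $A_kq=q_{k+1}(e_{k-1}-e_{k+1})$, and the points with $q_{k+1}>0$ are dense in $\Delta_k$. By (6), the derivative of $W$ in the direction $e_{k-1}-e_{k+1}$ is thus nonpositive throughout $\Delta_k$. Now
$$\iota_k(\rho y)-\iota_{k-1}(y)=y_1(e_{k-1}-e_{k+1}),$$
and the segments joining $\iota_{k-1}(y)$ to $\iota_k(\rho y)$, for $y\in\Sigma$, cover $\Delta_k$. Every point $q$ on such a segment satisfies
$$W_k(\rho y)\le W(q)\le W_{k-1}(y).\tag{7}$$
Consequently the sequence $k\mapsto W_k(\rho^ky)$ is nonincreasing. It has period $n(n-2)$, so it is constant:
$$W_k(\rho^ky)=W_0(y),\qquad k\in\mathbb Z,\ y\in\Sigma.\tag{8}$$

We claim that $W_0$ is constant on $\Sigma$. For $n=3$, the set $\Sigma$ is a single point. For $n\ge4$, let $u:=e_2-e_1\in\mathbb R^{n-2}$. Since $B_k\iota_k(y)=y_1(e_{k+3}-e_{k+2})$, the second condition in (6) shows that each $W_k$ has a nonpositive derivative in the direction $u$ on $\Sigma$. By (8), $W_0$ has a nonpositive derivative in each of the directions $\rho^{-k}u$, $k=0,\dots,n-3$. These directions sum to zero, so all the derivatives vanish. They also span the tangent space of $\Sigma$, which proves the claim.

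By (8), all the $W_k$ equal the same constant. By (7), so does $W$ on each $\Delta_k$. ∎

The following proof passes to a limit of normalized polynomials, as in [7], [9]. Here the normalization is done after discarding the constant part on $H$, since otherwise the limit could be just a power of $\sigma$.

**Lemma 3.** *Let $\mathcal K$ be one of the following classes of polynomials in $n$ variables:*

1. *those of degree less than $n$, where $n\ge2$;*
2. *those of degree at most $r$ that are convex on $\Delta$, where $n\ge3$ and $r$ is fixed.*

*Then there is $\epsilon>0$ such that every $W\in\mathcal K$ satisfying*
$$\mathcal L_{F_k^\epsilon}W\le0\ \text{ on }\Delta_k,\qquad k=1,\dots,n,\tag{9}$$
*is constant on $H$. For such $W$, equality holds throughout (9).*

*Proof.* For $q\in\Delta_k$, the vector $F_k^\epsilon q$ has zero sum. Hence (9) involves only the restriction of $W$ to $H$, and the last assertion follows from the first.

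If $n=2$, then $W$ is affine, and (9) reads $W(e_1)\le W(e_2)\le W(e_1)$. So $W$ is constant on $H$.

Let $n\ge3$. Let $\mathcal E$ be the finite-dimensional space of polynomial functions on $H$ that obey the degree bound of $\mathcal K$ and vanish at $e_1$. Fix a norm on $\mathcal E$, and suppose that the lemma fails. After subtracting constants and rescaling, we obtain for each $\epsilon>0$ an element $W^\epsilon\in\mathcal E$ of norm one that satisfies (9). Along some sequence $\epsilon\to0$, these converge to an element $W$ of norm one. In case 2), $W$ is convex on $\Delta$.

On $\Delta_k$, inequality (9) reads
$$\mathcal L_{A_k}W^\epsilon+\epsilon\,\mathcal L_{B_k}W^\epsilon+\epsilon^2\mathcal L_{C_k}W^\epsilon\le0.$$
Its limit is the first condition in (6). On $\Delta_k\cap\Delta_{k+1}$ we have $A_kq=0$, so dividing by $\epsilon$ before taking the limit gives the second condition. By Lemma 2 and $W(e_1)=0$, the function $W$ vanishes on every facet of $\Delta$.

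In case 1), use $q_1,\dots,q_{n-1}$ as coordinates on $H$. The polynomial $W$ vanishes on relatively open subsets of $n$ distinct hyperplanes, so it is divisible by
$$q_1\cdots q_{n-1}(1-q_1-\dots-q_{n-1}).$$
Its degree is less than $n$, so $W=0$.

In case 2), convexity and $W(e_i)=0$ give $W\le0$ on $\Delta$. Since $n\ge3$, every edge of $\Delta$ lies in a facet. The differential of $W$ at $e_1$ is therefore zero, and convexity gives $W\ge0$ on $\Delta$. Again $W=0$.

Both cases contradict $\|W\|=1$. ∎

For a set $\mathcal G\subset\mathcal C_N$, call a nonempty $T\subset\{1,\dots,N\}$ a *trap* if each $j\in T$ has a *witness*, meaning a matrix in $\mathcal G$ whose arcs from $j$ all end in $T$. The witness may depend on $j$. The next lemma restates the ordering criterion of [5]; see [4] for a related test for finite sets.

**Lemma 4.** *For nonempty compact $\mathcal G\subset\mathcal C_N$, problem $(\mathrm P_1)$ is solvable if and only if there is no trap.*

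*Proof.* Let $T$ be a trap and $v$ a positive vector. Choose $j\in T$ with $v_j$ minimal, and let $G$ be its witness. Then
$$(v^\top G)_j=\sum_{i\in T\setminus\{j\}}G_{ij}(v_i-v_j)\ge0,$$
so $v^\top q$ does not solve $(\mathrm P_1)$.

Suppose there is no trap. Then every nonempty set $T$ contains an index from which each $G\in\mathcal G$ has an arc leaving $T$. Assign the labels $N,\dots,1$ in turn to such an index of the unlabeled set. In this labeling all elements of $\mathcal G$ are downstream connected. So $\mathcal G$ is regular with $\kappa(\mathcal G)=1$. Theorem 1 ii), whose proof does not use this lemma, gives a solution. ∎

**Lemma 5.** *If $F\in\mathcal C_n$, then $F^{[r]}$ is compartmental. For each arc $j\to i$ of $F$ and each $\alpha\in\mathcal M_r$ with $\alpha_j>0$, it has the arc $\alpha\to\alpha-e_j+e_i$ if $i\ne0$, and the arc $\alpha\to0$ if $i=0$. It has no other arcs.*

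*Proof.* If $\eta=\alpha-e_j+e_i$ with $i\ne j$ and $\alpha,\eta\in\mathcal M_r$, then $q_j\,\partial_iX_\eta=\alpha_jX_\alpha$. Also $q_j\,\partial_jX_\alpha=\alpha_jX_\alpha$. Since $\mathcal L_F=\sum_{i,j=1}^nF_{ij}q_j\partial_i$, column $\alpha$ of $F^{[r]}$ has the entry $\alpha_jF_{ij}$ in row $\alpha-e_j+e_i$ and the diagonal entry $\sum_j\alpha_jF_{jj}$. Its other entries are zero, and its sum is $-\sum_j\alpha_jF_{0j}$. ∎

### C. Proof of the Main Results

#### 1) Proof of Proposition 1

Along a solution, $\frac d{dt}V(x(t))\le-\lambda V(x(t))$, so $V(x(t))\le e^{-\lambda t}V(x(0))$. By homogeneity,
$$|q|_1^r\min_\Delta V\le V(q)\le|q|_1^r\max_\Delta V,\qquad q\in\mathbb R^n_+.$$
Combining the two estimates and taking $r$-th roots gives the claim. ∎

#### 2) Proof of Theorem 1

Fix $F\in\mathcal F$, and write $\ell(q):=\sum_jF_{0j}q_j=-\mathcal L_F\sigma(q)$ for the total outflow.

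*Part i).* The form (2) is symmetric, so we may relabel the compartments and assume $d_j(F)\ge a$ for all $j$. By homogeneity it suffices to consider $q\in\Delta$.

Let $\Pi:=\prod_i(q_i+\delta\sigma)$, and note that $\delta\le\frac12$. Expanding the product gives the lower bound, and the arithmetic–geometric mean inequality gives the upper bound, in
$$\delta^{n-1}\le\Pi\le\Big(\frac1n+\delta\Big)^n\le1.\tag{10}$$
Thus $\frac12\le V\le1$ on $\Delta$. Put
$$S:=\frac\ell\delta+\sum_{\substack{i,j=1\\ i\ne j}}^n\frac{F_{ij}q_j}{q_i+\delta}.$$
Since $F_{ii}\le0$, and both $q_i$ and $\delta$ are at most $q_i+\delta$,
$$\frac{\mathcal L_F\Pi}\Pi=\sum_{i=1}^n\frac{(Fq)_i-\delta\ell}{q_i+\delta}\ge\Big(S-\frac\ell\delta\Big)-b-n\ell.$$
By (10) we have $n(1-\delta\Pi)\ge1\ge\Pi$. It follows that
$$-\mathcal L_FV=n\ell+\delta\,\mathcal L_F\Pi\ge\big(n(1-\delta\Pi)-\Pi\big)\ell+\delta\Pi(S-b)\ge\delta\Pi(S-b).\tag{11}$$

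We now show that $S\ge2b$. Let $M_j:=\max_{i\ge j}q_i$ and $M_{n+1}:=0$. All terms of $S$ are nonnegative. Keeping only those that contain $F_{0j}$, or $F_{ij}$ with $i>j$, gives
$$S\ge\frac{d_j(F)\,q_j}{M_{j+1}+\delta}\ge\frac{a\,q_j}{M_{j+1}+\delta},\qquad j=1,\dots,n.$$
Suppose $S<2b$, and put $R:=2b/a\ge2$. Then $q_j<R(M_{j+1}+\delta)$, and so $M_j<R(M_{j+1}+\delta)$, for every $j$. Iterating from $j=n$ down to $j=1$ yields
$$\frac1n\le M_1<\delta(R+R^2+\dots+R^n)\le2\delta R^n\le\frac1n,$$
which is impossible.

Hence $S\ge2b$, and (10) and (11) give $\mathcal L_FV\le-b\delta^n\le-b\delta^nV$ on $\Delta$.

*Part ii).* Let $y_P:=z^\top P^\top q$ and $\Pi:=\prod_{P\in\mathcal Q}y_P$. Since $\delta\le\frac12$, we have $\delta^n\sigma\preceq y_P\preceq\delta\sigma$. Therefore
$$(1-\delta^m)\sigma^m\preceq V\preceq\sigma^m,$$
so all coefficients of $V$ are positive. The matrix $F+bI$ is entrywise nonnegative, which gives
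$$\mathcal L_Fy_P\succeq-b\,y_P,\qquad P\in\mathcal Q.\tag{12}$$

Choose $P\in\mathcal Q$ such that $G:=P^\top FP$ has $d_j(G)\ge a$ for all $j$. We have $1\ge z_j/\delta$, and $z_i\ge z_j/\delta$ for $i>j$. Hence
$$(z^\top G)_j+G_{0j}\ge-bz_j+d_j(G)\frac{z_j}\delta\ge\Big(\frac a\delta-b\Big)z_j.$$
For this $P$, it follows that
$$\mathcal L_Fy_P\succeq\Big(\frac a\delta-b\Big)y_P-\ell.\tag{13}$$

Apply the product rule, with (13) for this factor and (12) for the other $m-1$ factors:
$$\mathcal L_F\Pi\succeq\Big(\frac a\delta-mb\Big)\Pi-\ell\sigma^{m-1}\succeq b\,\Pi-\ell\sigma^{m-1}.$$
We conclude that
$$\mathcal L_FV=-m\ell\sigma^{m-1}-\mathcal L_F\Pi\preceq-b\,\Pi\preceq-b\delta^{mn}\sigma^m\preceq-b\delta^{mn}V.\qquad∎$$

#### 3) Proof of Theorem 2

We use the following padding argument twice. Let $2\le s\le n$, and extend matrices $F\in\mathcal C_s$ to $\operatorname{diag}(F,-I_{n-s})\in\mathcal C_n$. This preserves nonsingularity. If $V$ solves $(\mathrm P_r)$ for the extended matrices, then $V(\cdot,0)$ solves it for the original ones. Convexity on the simplex is preserved as well.

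*Part i).* The upper bound follows from Theorem 1. Let $s:=\min\{m,n\}$. If $s=1$, the set $\{-I\}$ attains the bound. If $s\ge2$, take the $s\times s$ matrices $F_1^\epsilon,\dots,F_s^\epsilon$, with $\epsilon$ from case 1) of Lemma 3. A solution of degree less than $s$ would satisfy (9) strictly, which the lemma excludes. Padding gives a set in $\mathcal C_n$ of degree at least $s$.

*Part ii).* Take $\epsilon$ from case 1) of Lemma 3. Let $\mathcal E$ be the space of polynomial functions on $H$ of degree less than $n$ that vanish at $e_1$, equipped with a norm.

For each $W$ on the unit sphere of $\mathcal E$, there are $k$ and $p\in\Delta_k$ with $\mathcal L_{F_k^\epsilon}W(p)>0$. By continuity we may take $p_k$ to be the only zero coordinate of $p$. The inequality persists in a neighborhood of $W$, and the sphere is compact. So there are finite sets $Z_k\subset\Delta_k$, whose points have only the $k$-th coordinate zero, such that
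$$\text{each nonzero }W\in\mathcal E\text{ has }\mathcal L_{F_k^\epsilon}W(p)>0\text{ for some }k\text{ and some }p\in Z_k.\tag{14}$$
The sets $Z_k$ are pairwise disjoint, and their union $Z$ is nonempty. Define
$$\theta_k(q):=\prod_{p\in Z\setminus Z_k}|q-p|_2^2,\qquad f(q):=\sum_{k=1}^n\theta_k(q)F_k^\epsilon.$$

Outside $Z$, all the $\theta_k$ are positive. At a point of $Z_k$, the weight $\theta_k$ is positive and the others vanish. Hence $f(q)$ is compartmental and has all the arcs of some $F_k^\epsilon$. It is nonsingular by Lemma 1, so $f(\mathcal X)$ is regular. The vector field $f(q)q$ is polynomial, preserves $\mathbb R^n_+$, and does not increase $\sigma$ there. Thus Assumption 1 holds on the compact set $\mathcal X$.

Let $V$ have degree less than $n$. For $p\in Z_k$,
$$\nabla V(p)^\top f(p)p=\theta_k(p)\,\mathcal L_{F_k^\epsilon}V(p).$$
If $V$ is constant on $H$, this is zero at every point of $Z$. Otherwise it is positive at some point of $Z$, by (14) applied to the restriction of $V-V(e_1)$ to $H$.

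*Part iii).* Take the three $3\times3$ matrices (4), with $\epsilon$ from case 2) of Lemma 3. A solution of degree at most $r$ that is convex on $\Delta$ would satisfy (9) strictly, which is excluded. Padding extends the example to every $n\ge3$. ∎

#### 4) Proof of Theorem 3

*Part i).* By Lemmas 4 and 5, solvability of $(\mathrm P_1)$ for the compact set $\mathcal F^{[r]}$ depends only on the connection diagrams. A coefficientwise inequality implies the pointwise one on $\mathbb R^n_+$, so $\deg\mathcal F\le\operatorname{lev}\mathcal F$. Theorem 1 ii) gives $\operatorname{lev}\mathcal F\le\kappa(\mathcal F)$. It remains to show that $\mathcal F^{[r]}$ can have a trap only if $r\le\binom n2$.

Let $T\subset\mathcal M_r$ be a trap. Choose $\alpha\in T$ minimizing $|\alpha|_2^2$, and let $F^{[r]}$ be a witness for $\alpha$, with $F\in\mathcal F$. Relabel so that $\alpha_1\ge\dots\ge\alpha_n$.

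Consider an arc $j\to i$ of $F$ with $\alpha_j>0$. By Lemma 5, $i\ne0$ and $\alpha-e_j+e_i\in T$. Also
$$|\alpha-e_j+e_i|_2^2-|\alpha|_2^2=2(\alpha_i-\alpha_j+1).$$
Minimality of $\alpha$ therefore gives
$$i\ne0\ \text{ and }\ \alpha_i\ge\alpha_j-1\qquad\text{for every arc }j\to i\text{ with }\alpha_j>0.\tag{15}$$

For an integer $h$ with $1\le h\le\alpha_1$, the set $\{j:\alpha_j\ge h\}$ is nonempty. By Lemma 1, some arc $j\to i$ leaves it, and (15) forces $\alpha_i=h-1$. So every integer from $0$ to $\alpha_1$ occurs among the entries of $\alpha$. It follows that $\alpha_n=0$ and $\alpha_j\le\alpha_{j+1}+1$ for $j<n$. Hence
$$\alpha_j\le n-j\quad\text{for all }j,\qquad r=\sum_j\alpha_j\le\binom n2.\tag{16}$$

*Part ii), necessity.* If the level is $\binom n2+1$, there is a trap $T$ for $r=\binom n2$. Take any minimizer $\alpha$ and a witness $F^{[r]}$, and relabel as above. Equality must hold in (16), so $\alpha=(n-1,n-2,\dots,0)$. By (15), $F$ is serial in this labeling.

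For $j<n$, the only arc of a serial matrix that can leave $\{1,\dots,j\}$ is $j\to j+1$. By Lemma 1 this arc is present, so $\alpha-e_j+e_{j+1}\in T$. This vector is $\alpha$ with the values $n-j$ and $n-j-1$ exchanged. It is another minimizer, and the argument applies to it in turn.

Exchanges of consecutive values generate all permutations. Thus every rearrangement of $(n-1,\dots,0)$ is a minimizer in $T$. Each has a witness that comes from a matrix of $\mathcal F$ that is serial in the corresponding labeling.

*Part ii), sufficiency.* Let $r=\binom n2$. Write $s_k(\alpha)$ for the sum of the $k$ smallest entries of $\alpha$, with $s_0:=0$. We show that
$$T:=\Big\{\alpha\in\mathcal M_r:\ s_k(\alpha)\le\binom k2\ \text{ for }k=1,\dots,n\Big\}$$
is a trap. It is nonempty because it contains $re_1$.

Fix $\alpha\in T$ and relabel so that $\alpha_1\ge\dots\ge\alpha_n$. By hypothesis, some $F\in\mathcal F$ is serial in this labeling. Since $\alpha_n=s_1(\alpha)=0$, the lift $F^{[r]}$ has no arc from $\alpha$ to the environment. Every arc from $\alpha$ thus ends at a vector $\eta=\alpha-e_j+e_i$ with $1\le i\le j+1$. We must check that $\eta\in T$.

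Fix $k$ and let $J:=\{n-k+1,\dots,n\}$. Then $s_k(\alpha)=\sum_{l\in J}\alpha_l$ and $s_k(\eta)\le\sum_{l\in J}\eta_l$. The latter sum exceeds $s_k(\alpha)$ only if $j=n-k$ and $i=j+1$, and then by exactly one. So $s_k(\eta)\le\binom k2$, except possibly when
$$j=n-k,\qquad i=j+1,\qquad s_k(\alpha)=\binom k2.$$
In this remaining case $k<n$, and $\alpha\in T$ gives
$$\alpha_j=s_{k+1}(\alpha)-s_k(\alpha)\le k,\qquad\alpha_{j+1}=s_k(\alpha)-s_{k-1}(\alpha)\ge k-1.$$
Hence $\eta_j=\alpha_j-1\le\alpha_{j+1}$. Summing $\eta$ over $(J\setminus\{j+1\})\cup\{j\}$ now gives $s_k(\eta)\le s_k(\alpha)$.

So $\eta\in T$, and $F^{[r]}$ is a witness for $\alpha$. By Lemma 4, the lifted problem is unsolvable for $r=\binom n2$, and hence for all smaller $r$. Together with part i), this gives $\operatorname{lev}\mathcal F=\binom n2+1$. ∎
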